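# A short analysis of an approximation algorithm for parametric optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a linear parametric optimization problem on a half-line in which the slope of each solution and its value at the left endpoint lie in $\{0\}\cup[\mathrm{LB},\mathrm{UB}]$ for known bounds $\mathrm{LB},\mathrm{UB}>0$. For $0<\varepsilon<1$, a bisection algorithm of Bazgan, Herzel, Ruzika, Thielen, and Vanderpooten turns a $\beta$-approximation algorithm for fixed parameter values into a $((1+\varepsilon)\beta)$-approximation algorithm for the parametric problem. We give a short, self-contained proof of this guarantee and of the running time bound. The bound follows from one identity for the relative error of a chord and a telescoping product. The same identity shows that the unchanged algorithm calls its subroutine only $\mathcal O(\frac1\varepsilon(1+\log\frac{\mathrm{UB}}{\mathrm{LB}}))$ times, which removes the factors $\log\frac1\varepsilon$ and $\log\beta$ from the known bound. For $\beta=2$ and $\varepsilon\le\frac18$, we give instances on which the algorithm makes this many calls, up to a constant factor.

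**Keywords** Parametric optimization · Approximation algorithm · Eisner–Severance method

## 1 Introduction

A linear parametric optimization problem assigns to each feasible solution an affine function of a parameter $\lambda$ and asks for a best solution at every value of $\lambda$. The classical method of Eisner and Severance (1976) repeatedly solves the non-parametric problem at a point where the functions of two known solutions cross. An exact answer may, however, need super-polynomially many solutions (Carstensen 1983).

Bazgan et al. (2022) add a stopping rule to this method and allow an approximate subroutine. Their main result, Theorem 1 of their paper, states that the resulting algorithm loses only a factor of $1+\varepsilon$ against the subroutine and calls it polynomially often. Their proof, which is the only one we know for this algorithm, uses three lemmas, three propositions, and a count of the calls in each cell of an auxiliary grid.

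The same approximation quality can be reached by other algorithms. The most elementary one calls the subroutine at all points of a geometric grid; see Diakonikolas (2011) and, under the present assumptions, Helfrich et al. (2022). The related Chord algorithm is analyzed by Daskalakis et al. (2016), and Nemesch et al. (2026) give an adaptive algorithm for a wider class of problems with several parameters.

**Our contribution** In Sect. 3, we reprove the theorem of Bazgan et al. (2022) for their own algorithm and under their assumptions. The main simplification is in the running time analysis. An exact formula for the relative error of a chord (Lemma 2) replaces the two separate estimates of their Proposition 3, and a telescoping product replaces the grid cells and the argument about the order of calls. For the approximation guarantee, we compare directly with an arbitrary competing solution. The optimal value function, its concavity, and their three lemmas are then not needed.

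In Sect. 4, we keep one factor of the formula that Sect. 3 discards. This gives a bound on the number of calls that is independent of $\beta$ and linear in $\frac1\varepsilon$. We have not found this bound for the algorithm in the literature. Section 5 lists two applications.

Several ideas are taken from earlier work. The algorithm, the use of the chord as a lower bound, and the fact that bisection points stay away from the interval ends are due to Bazgan et al. (2022). Lemma 1 is essentially their Proposition 1, with the same distinction between zero and nonzero coefficients but a shorter proof. The triangle underlying Lemma 2 is familiar from sandwich algorithms (Burkard et al. 1991; Rote 1992). Counting the pieces of a subdivision by an integral, as in Sect. 4, is a known technique (Ruppert 1995; Burr et al. 2009). None of these works is needed to follow the proofs in Sects. 3 and 4.

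## 2 Preliminaries

We consider the problem

$$\min_{x\in X}\ f_x(\lambda):=a(x)+\lambda\, b(x),\qquad \lambda\in[\lambda_{\min},\infty).\tag{1}$$

Maximization is treated in Remark 1. As in Bazgan et al. (2022), we assume that positive rational numbers $\mathrm{LB}\le\mathrm{UB}$ with $f_x(\lambda_{\min}),b(x)\in\{0\}\cup[\mathrm{LB},\mathrm{UB}]$ for all $x\in X$ can be computed in time $T_{\mathrm{LB/UB}}$. Translating the parameter changes neither these assumptions nor the behavior of their algorithm. We therefore take $\lambda_{\min}=0$, so that

$$a(x),\,b(x)\in\{0\}\cup[\mathrm{LB},\mathrm{UB}]\quad\text{for all }x\in X.$$

**Definition 1** Let $\alpha\ge1$. A solution $x$ is *$\alpha$-approximate for $\lambda$* if $f_x(\lambda)\le\alpha f_z(\lambda)$ for all $z\in X$. A finite set $S\subseteq X$ is an *$\alpha$-approximation* if it contains an $\alpha$-approximate solution for every $\lambda\ge0$.

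We are given $\beta\geq 1$ and a subroutine $\mathrm{ALG}_\beta$ that returns a $\beta$-approximate solution for any given $\lambda$. Its running time $T_{\mathrm{ALG}_\beta}$ is assumed to cover the evaluation of an objective value as well, and arithmetic operations have unit cost. Throughout, $0<\varepsilon<1$.¹ We write

$$\delta:=1-\frac1{1+\varepsilon},\qquad \lambda_*:=\frac{\varepsilon\,\mathrm{LB}}{\beta\,\mathrm{UB}},\qquad \lambda^*:=\frac1{\lambda_*}.$$

¹ The original proof also assumes this, in its Proposition 1, and the assumption cannot be dropped. If $\varepsilon=\beta=\mathrm{LB}=\mathrm{UB}=1$ and the only two objective functions are $1$ and $\lambda$, the algorithm may return just the first, which fails at $\lambda=0$. A request with $\varepsilon\ge1$ is met by running it with $\varepsilon=\frac12$.

## 3 The approximation method

The algorithm works on triples $([\ell,r],x,y)$, where $x$ and $y$ are the solutions that $\mathrm{ALG}_\beta$ returned for $\ell$ and $r$. The *chord* of such a triple is the affine function $c$ with

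$$c(\ell)=f_x(\ell),\qquad c(r)=f_y(r).$$

An interval is bisected when $f_x$ and $f_y$ cross too far above the chord. Up to notation, the following is Algorithm 1 of Bazgan et al. (2022).

**Algorithm 1**

1. Compute $\mathrm{LB}$ and $\mathrm{UB}$. Set $x_*\leftarrow\mathrm{ALG}_\beta(\lambda_*)$ and $x^*\leftarrow\mathrm{ALG}_\beta(\lambda^*)$.
2. Set $S\leftarrow\{x_*,x^*\}$ and $Q\leftarrow\{([\lambda_*,\lambda^*],x_*,x^*)\}$.
3. While $Q\ne\emptyset$, remove any triple $([\ell,r],x,y)$ from $Q$ and apply the first rule that fits:
   - (a) If $f_x(r)\le f_y(r)$, add $x$ to $S$.
   - (b) If $f_y(\ell)\le f_x(\ell)$, add $y$ to $S$.
   - (c) If $f_x(m)\le(1+\varepsilon)c(m)$ at the point $m$ where $f_x$ and $f_y$ cross, add $x$ and $y$ to $S$.
   - (d) Otherwise, *bisect*: set $u\leftarrow\mathrm{ALG}_\beta(m)$ and add $([\ell,m],x,u)$ and $([m,r],u,y)$ to $Q$.
4. Return $S$.

If (a) and (b) fail, then $f_x-f_y$ is negative at $\ell$ and positive at $r$. Hence $m$ is well defined and $\ell<m<r$. Moreover, $f_x(m)>0$, since otherwise both functions would vanish identically.

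The first lemma handles the parameter values outside the initial interval.

**Lemma 1** *Let $x,z\in X$. If $f_x(\lambda_*)\le\beta f_z(\lambda_*)$, then $f_x\le(1+\varepsilon)\beta f_z$ on $[0,\lambda_*]$. The same holds with $\lambda^*$ and $[\lambda^*,\infty)$ in place of $\lambda_*$ and $[0,\lambda_*]$.*

*Proof* For $0\le\lambda\le\lambda_*$, we have

$$f_x(\lambda)\le f_x(\lambda_*)\le\beta a(z)+\beta\lambda_*\mathrm{UB}=\beta a(z)+\varepsilon\,\mathrm{LB}.$$

If $a(z)\ge\mathrm{LB}$, the right-hand side is at most $(1+\varepsilon)\beta a(z)\le(1+\varepsilon)\beta f_z(\lambda)$. If $a(z)=0$, it is less than $\mathrm{LB}$, which forces $a(x)=0$. Then both functions are multiples of $\lambda$, so the hypothesis holds at every $\lambda\ge 0$.

Since $f_x(\lambda)/\lambda=b(x)+\frac1\lambda a(x)$, the second claim is the first one with $a$ and $b$ exchanged and $\lambda$ replaced by $1/\lambda$. □

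The second lemma computes the error that is tested in (c).

**Lemma 2** *Let $c$ be the chord of $([\ell,r],x,y)$, where $0<\ell<m<r$ and $v:=f_x(m)=f_y(m)>0$. Then*

$$1-\frac{c(m)}v=\kappa\cdot\frac{(1-\ell/m)(1-m/r)}{1-\ell/r},\qquad\text{where }\ \kappa:=\frac{m\,b(x)-m\,b(y)}v\in[-1,1].\tag{2}$$

*Proof* Interpolating between $c(\ell)=v-(m-\ell)b(x)$ and $c(r)=v+(r-m)b(y)$ gives

$$c(m)=v-\bigl(b(x)-b(y)\bigr)\frac{(m-\ell)(r-m)}{r-\ell},$$

which rearranges to (2). Both $m\,b(x)$ and $m\,b(y)$ lie in $[0,v]$, so $|\kappa|\le1$. □

We can now prove the theorem of Bazgan et al. (2022).

**Theorem 1** *Under the assumptions of Sect. 2, Algorithm 1 returns a $((1+\varepsilon)\beta)$-approximation after at most $2+\frac4\varepsilon\ln\frac{\beta\,\mathrm{UB}}{\varepsilon\,\mathrm{LB}}$ calls to $\mathrm{ALG}_\beta$. Its running time is*²

$$\mathcal O\left(T_{\mathrm{LB/UB}}+T_{\mathrm{ALG}_\beta}\cdot\left(\frac1\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac{\mathrm{UB}}{\mathrm{LB}}+\frac1\varepsilon\log\beta\right)\right).$$

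² As usual, the factor multiplying $T_{\mathrm{ALG}_\beta}$ is read as being at least one.

*Proof* We first bound the running time. A bisection requires $1-c(m)/v>\delta$. Each factor in the numerator of the fraction in (2) is at most its denominator, so every bisection satisfies

$$\delta<|\kappa|\cdot\min\{1-\ell/m,\ 1-m/r\}.\tag{3}$$

As $|\kappa|\le1$, both $m/\ell$ and $r/m$ exceed $1+\varepsilon$.

After $k\ge1$ bisections, $[\lambda_*,\lambda^*]$ is thus divided into $k+1$ intervals, each with endpoint ratio greater than $1+\varepsilon$. The product of these ratios is $\lambda^*/\lambda_*$. Using $\ln(1+\varepsilon)\ge\varepsilon/2$, we get

$$k\le\log_{1+\varepsilon}\frac{\lambda^*}{\lambda_*}\le\frac4\varepsilon\ln\frac{\beta\,\mathrm{UB}}{\varepsilon\,\mathrm{LB}}.$$

A run with $k$ bisections makes $k+2$ calls and has $2k+1$ iterations, each taking time $\mathcal O(T_{\mathrm{ALG}_\beta})$. This proves both bounds.

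We turn to the approximation guarantee. By Lemma 1, $x_*$ and $x^*$ serve all $\lambda\notin[\lambda_*,\lambda^*]$. Every other $\lambda$ lies in the interval of a triple $([\ell,r],x,y)$ that was handled by (a), (b), or (c). An inequality between affine functions holds on an interval as soon as it holds at both ends. Checking the ends gives:

- in case (a), $f_x\le c$ on $[\ell,r]$;
- in case (b), $f_y\le c$ on $[\ell,r]$;
- in case (c), $f_x\le(1+\varepsilon)c$ on $[\ell,m]$ and $f_y\le(1+\varepsilon)c$ on $[m,r]$;
- in all cases, $0\le c\le\beta f_z$ on $[\ell,r]$ for every $z\in X$.

Hence some $s\in S$ satisfies $f_s(\lambda)\le(1+\varepsilon)c(\lambda)\le(1+\varepsilon)\beta f_z(\lambda)$ for all $z\in X$. □

**Remark 1** For maximization, $x$ is $\alpha$-approximate for $\lambda$ if $f_z(\lambda)\le\alpha f_x(\lambda)$ for all $z\in X$. The inequalities in (a) and (b) are reversed, and the test in (c) becomes $c(m)\le(1+\varepsilon)f_x(m)$. A bisection then requires $|1-c(m)/v|>\varepsilon>\delta$, so (3) and the count are unchanged.

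Lemma 1 applies with the two solutions exchanged. Checking the ends gives $f_z\le\beta c$ on $[\ell,r]$, and $c\le(1+\varepsilon)f_s$ on the same subintervals as above, with the same $s\in\{x,y\}$. Thus, Theorem 1 also holds for maximization.

**Remark 2** If any algorithm with the guarantees of Theorem 1 will do, Lemma 1 also completes the known grid argument (cf. Helfrich et al. 2022) in one line, without a convexity lemma. Call $\mathrm{ALG}_\beta$ at $\lambda^*$ and at all points $(1+\varepsilon)^i\lambda_*<\lambda^*$ with $i\in\mathbb N_0$. Round $\lambda\in[\lambda_*,\lambda^*]$ up to the next such point $t$. The solution $x$ returned there satisfies, for all $z\in X$,

$$f_x(\lambda)\le f_x(t)\le\beta f_z(t)\le(1+\varepsilon)\beta f_z(\lambda).$$

## 4 Fewer calls

This section is not needed for Theorem 1. There, we used only $|\kappa|\le1$. In fact, $|\kappa|$ is small near both ends of the parameter range, so few bisections can occur there.

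**Theorem 2** *Let $R:=\mathrm{UB}/\mathrm{LB}$. Under the assumptions of Sect. 2, and for both minimization and maximization, Algorithm 1 makes at most*

$$1+2\left(1+\frac1\varepsilon\right)(1+\ln R)$$

*calls to $\mathrm{ALG}_\beta$. Its running time is $\mathcal O\bigl(T_{\mathrm{LB/UB}}+T_{\mathrm{ALG}_\beta}\cdot\frac1\varepsilon(1+\log R)\bigr)$.*

*Proof* Consider a bisection at $m$. The functions $f_x$ and $f_y$ are distinct and cross at $m>0$, so their intercepts differ and so do their slopes. One intercept and one slope are therefore at least $\mathrm{LB}$, which gives $v\ge\mathrm{LB}\cdot\max\{1,m\}$. Moreover,

$$|\kappa|\,v=m\,|b(x)-b(y)|=|a(x)-a(y)|\le\mathrm{UB}\cdot\min\{m,1\}.$$

Together with $|\kappa|\le1$, this yields

$$|\kappa|\le m\,p(m),\qquad\text{where }\ p(\lambda):=\min\{R,\ 1/\lambda,\ R/\lambda^2\}.$$

The function $p$ is nonincreasing and $\lambda^2p(\lambda)$ is nondecreasing. By (3),

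$$\int_\ell^m p(\lambda)\,d\lambda\ \ge\ m\,p(m)\Bigl(1-\frac\ell m\Bigr)>\delta,$$

$$\int_m^r p(\lambda)\,d\lambda\ \ge\ m^2p(m)\int_m^r\frac{d\lambda}{\lambda^2}=m\,p(m)\Bigl(1-\frac mr\Bigr)>\delta.$$

After $k\ge1$ bisections, $p$ thus has integral greater than $\delta$ over each of $k+1$ non-overlapping intervals. Splitting the half-line at $1/R$ and $R$, we obtain

$$(k+1)\,\delta<\int_0^\infty p(\lambda)\,d\lambda=1+2\ln R+1.$$

This inequality also holds for $k=0$. There are $k+2$ calls and $1/\delta=1+1/\varepsilon$, so the bound on the calls follows. The running time follows as in Theorem 1. □

Bazgan et al. (2022, Remark 2) remove the factor $\log\frac1\varepsilon$ when the coefficients are discrete, by changing the initial interval. Theorem 2 needs neither the assumption nor the change. The next example shows that its order cannot be improved for Algorithm 1 in general. It makes no claim about other algorithms or about exact subroutines.

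**Example 1** Let $\beta=2$, $\varepsilon\le\frac18$, and $q:=1/(1-4\varepsilon)\le2$, and choose $n$ with $q^n\ge2$. Consider the minimization problem with $X=\{w,z_0,\dots,z_n\}$ and

$$f_w(\lambda)=2\lambda,\qquad f_{z_i}(\lambda)=q^i+\lambda,\qquad \mathrm{LB}=1,\qquad\mathrm{UB}=q^n.$$

Let the subroutine return $w$ for $\lambda\le1$. For $\lambda>1$, let it return the solution $z_i$ of largest index with $q^i<\lambda$. Its answer has value at most $2\lambda$, and every solution has value at least $\lambda$, so it is $2$-approximate.

Take a triple $([\lambda_*,r],w,z_i)$ with $r\ge q^{i+1}$. Rules (a) and (b) fail, and we have $m=q^i$ and $\kappa=\frac12$. Since $\lambda_*\le\frac12$, equation (2) gives

$$1-\frac{c(m)}v\ge\frac12\cdot\frac12\cdot\Bigl(1-\frac1q\Bigr)=\varepsilon>\delta.$$

The interval is therefore bisected. For $i\ge1$, this creates the triple $([\lambda_*,q^i],w,z_{i-1})$, which has the same form. The initial triple has this form with $i=n$, because $\lambda^*=2q^n/\varepsilon\ge q^{n+1}$. As $\ln q\le q-1\le8\varepsilon$, the number of calls exceeds $n=\ln R/\ln q\ge\frac1{8\varepsilon}\ln R$.

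## 5 Applications

Bazgan et al. (2022) obtain the following two bounds for integer data, using their modified initial interval. By Theorem 2, they hold for Algorithm 1 itself and for all rational edge coefficients $a_e,b_e\in\{0\}\cup[1,C]$. In both cases, the graph has $n\ge2$ vertices and edge set $E$, edge $e$ has length $a_e+\lambda b_e$ for $\lambda\ge0$, and we take $\mathrm{LB}=1$ and $\mathrm{UB}=nC$.

**Parametric shortest path problem** The feasible solutions are the simple paths between two given vertices. With Dijkstra's algorithm as the subroutine, a $(1+\varepsilon)$-approximation is found with $\mathcal O(\frac1\varepsilon(|E|+n\log n)\log(nC))$ arithmetic operations.

**Parametric metric traveling salesman problem** Let the graph be complete, and let both $(a_e)$ and $(b_e)$ satisfy the triangle inequality. With the $\mathcal O(n^3)$-time $\frac32$-approximation algorithm of Christofides (1976) as the subroutine, a $(\frac32(1+\varepsilon))$-approximation is found with $\mathcal O(\frac1\varepsilon n^3\log(nC))$ arithmetic operations.

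## References

- Bazgan C, Herzel A, Ruzika S, Thielen C, Vanderpooten D (2022) An approximation algorithm for a general class of parametric optimization problems. *J Comb Optim* 43(5):1328–1358 (published online in 2020)
- Burkard RE, Hamacher HW, Rote G (1991) Sandwich approximation of univariate convex functions with an application to separable convex programming. *Nav Res Logist* 38:911–924
- Burr M, Krahmer F, Yap C (2009) Continuous amortization: a non-probabilistic adaptive analysis technique. Electronic Colloquium on Computational Complexity, TR09-136
- Carstensen PJ (1983) Complexity of some parametric integer and network programming problems. *Math Program* 26(1):64–75
- Christofides N (1976) Worst-case analysis of a new heuristic for the travelling salesman problem. Technical Report 388, Graduate School of Industrial Administration, Carnegie-Mellon University
- Daskalakis C, Diakonikolas I, Yannakakis M (2016) How good is the Chord algorithm? *SIAM J Comput* 45(3):811–858
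- Diakonikolas I (2011) Approximation of multiobjective optimization problems. Ph.D. thesis, Columbia University
- Eisner MJ, Severance DG (1976) Mathematical techniques for efficient record segmentation in large shared databases. *J ACM* 23(4):619–635
- Helfrich S, Herzel A, Ruzika S, Thielen C (2022) An approximation algorithm for a general class of multi-parametric optimization problems. *J Comb Optim* 44:1459–1494
- Nemesch L, Ruzika S, Thielen C, Wittmann A (2026) An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552
- Rote G (1992) The convergence rate of the Sandwich algorithm for approximating convex functions. *Computing* 48:337–361
- Ruppert J (1995) A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J Algorithms* 18(3):548–585
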